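# INDEPENDENCE RELATIONS IN PROBABILISTIC COMPOSITIONAL MODELS ARE THOSE OF CHAIN GRAPHS

Claude

*Autonomous unpublished manuscript*

A compositional expression prescribes how low-dimensional tables are to be combined by Jiroušek's composition operator. Sequential expressions are known to represent Bayesian networks. We determine the conditional independences of the model generated by an arbitrarily parenthesized expression. From the expression we construct a chain graph in polynomial time. For probability distributions on finite domains with at least two values, an independence holds throughout the model *if and only if* it is a separation of this graph in the sense of Lauritzen, Wermuth and Frydenberg. Almost every choice of tables yields no further independence, and the independence structure of every chain graph arises in this way. The criterion is sound over every semifield. It is complete over every infinite semifield, provided in the idempotent case that the domains are large enough. We then describe the probabilistic models themselves: if limits and extra values of probability zero are allowed, they are exactly the closures of block-recursive log-linear models. Equality of two models in this relaxed sense is decidable in polynomial time, and so is equality of their independence structures.

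*Keywords:* compositional expression, conditional independence, chain graph, faithfulness, block-recursive model

*Classification:* 62H22, 05C65, 68T37

## 1. INTRODUCTION

When several sources each report on a few variables, one would like to assemble their tables into a single multidimensional distribution. Jiroušek's composition operator $\triangleright$ [4, 5] does this two tables at a time and needs no consistency between them. The operator is not associative. Malvestuto [11] therefore introduced *compositional expressions*, in which parentheses may be placed at will, and extended the operator to tables with values in a semifield. The *model* $M_\theta$ of an expression $\theta$ is the set of all functions that $\theta$ can produce. Section 8 of [11] asks which conditional independences hold in $M_\theta$. Section 9 of that paper assesses the power of the formalism by counting expressions, which leaves open what the additional expressions can represent.

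Both questions are well understood for *sequential* expressions $(\cdots(X_1\triangleright X_2)\triangleright\cdots)\triangleright X_n$. Their probabilistic models are the Bayesian models, their independences can be read from a persegram or an acyclic digraph, and their equivalence problem is solved [5, 6, 7, 12]. For general expressions, [11] finds the independences created along the leftmost branch of the syntax tree, and reduces canonical expressions to sequential ones. We know of no complete criterion beyond these cases. Our first result gives one for all expressions.

**Theorem 1.1.** To every compositional expression $\theta$ one can assign, in polynomial time, a chain graph $G_\theta$ with the following properties. All domains are finite and have at least two values.

(i) Over every semifield, each separation of $G_\theta$ is a conditional independence that holds in $M_\theta$.

(ii) For probability distributions, no other conditional independence holds in $M_\theta$. Indeed, for almost every choice of tables, the composed distribution has no other.

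(iii) Over an infinite semifield, no other conditional independence holds in $M_\theta$. If $1+1=1$, we assume here that the domains are large enough, depending on $\theta$.

(iv) For every chain graph $G$ there is an expression $\theta$, built from sets of at most two variables, such that $G_\theta$ and $G$ have the same separations.

So, as far as independence is concerned, parentheses lead exactly from Bayesian networks to the chain graphs of [2, 10].

The graph $G_\theta$ is derived from a finer object, a *chain hypergraph* $\Gamma_\theta$, which defines a block-recursive log-linear model $\mathcal B(\Gamma_\theta)$. Let the *envelope* of $M_\theta$ consist of the functions that become limits of members of $M_\theta$ once the domains are enlarged by values of weight zero.

**Theorem 1.2.** Consider nonnegative real tables on finite domains with at least two values.

(i) The envelope of $M_\theta$ is the closure of $\mathcal B(\Gamma_\theta)$.

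(ii) For every chain hypergraph $\Gamma$ there is an expression whose model has $\mathcal B(\Gamma)$ as its set of positive members.

(iii) One can decide in polynomial time whether two expressions have the same envelope, and whether they have the same conditional independences.

Several ingredients come from earlier work. Sadeghi [15] showed that chain graphs are stable under conditioning, and our construction of $\Gamma_\theta$ is a hypergraph relative of his. Chain hypergraphs are essentially the Bayesian hypergraphs of Javidian, Lu, Valtorta and Wang [3]; see [8] for block-recursive models. Lauritzen [9] obtained every hierarchical model from a Bayesian network by selection, an idea that we adapt in Section 5. The merging of blocks in Section 6 is modelled on [17].

Completeness for chain graph models is due to Studený and Bouckaert [16], and almost sure faithfulness to Peña [14], following Meek [13]. These results do not give Theorem 1.1(ii). The model $M_\theta$ can be much smaller than the chain graph model, because some edges of $G_\theta$ come from normalizing functions and have no parameters of their own. Already a single selection creates constraints that are not factorizations [1]. We must show that such constraints never produce an independence, however deeply the normalizations are nested. We do this by proving that the normalizing functions are multiplicatively independent.

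Section 2 fixes the terminology. Section 3 constructs $\Gamma_\theta$ and proves soundness, and Section 4 proves completeness. Section 5 treats expressive power and idempotent semifields. Section 6 is devoted to equivalence, and Section 7 lists what remains open. One technical lemma is proved in the Appendix.

## 2. PRELIMINARIES

### 2.1. Compositional expressions

A *semifield* $R$ is a commutative semiring whose nonzero elements form a multiplicative group. It is *metric* if $a+b=0$ implies $a=b=0$, and *idempotent* if $1+1=1$. The main example is the *sum-product* semifield $[0,\infty)$. Replacing addition by maximum gives the *max-product* semifield.

Every variable $A$ has a finite domain $dom(A)$ containing two distinct values $0$ and $1$. A *table* on a set $X$ of variables is a function $f:dom(X)\to R$. Its marginal on $Y\subseteq X$ is written $f^{\downarrow Y}$.

Let $f$ and $g$ be tables on $X$ and $Y$, and let $S=X\cap Y$. Then $f$ is *composable* with $g$ if $g^{\downarrow S}(x_S)\ne0$ whenever $f(x)\neq0$; for $S=\emptyset$ we require $g^{\downarrow\emptyset}\ne0$. In this case
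$$f\triangleright g=f\,\frac{g}{g^{\downarrow S}},$$
with value $0$ wherever $f$ vanishes. The marginal of $f\triangleright g$ on $X$ is $f$.

A *compositional expression* is a nonempty set of variables, or has the form $(\theta_1)\triangleright(\theta_2)$ for expressions $\theta_1,\theta_2$. Let $X_1,\dots,X_n$ be the sets of $\theta$ from left to right, and let $V$ be their union. An *interpretation* assigns a table $f_i$ to each $X_i$. It is *valid* if all the compositions are defined, and then it has a *value* $p$ on $V$, with $p^{\downarrow X_1}=f_1$. The model $M_\theta$ is the set of these values.

In [11] the sets $X_i$ are distinct. We do not need this, provided that repeated sets receive separate tables. The expressions that we construct have distinct sets.

Over the sum-product and max-product semifields, every positive interpretation is valid. The values of positive interpretations form the set $M_\theta^+$ of positive members of $M_\theta$. Rescaling a table changes the value by a constant factor at most, so we need not normalize probability tables.

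### 2.2. Independences and interactions

Let $X,Y,Z$ be disjoint, with $X$ and $Y$ nonempty, and let $T=X\cup Y\cup Z$. As in [11], $X\perp\!\!\!\perp Y\mid Z$ *holds in* $p$ if
$$p^{\downarrow T}\,p^{\downarrow Z}=p^{\downarrow X\cup Z}\,p^{\downarrow Y\cup Z}.$$
It *holds in* $M_\theta$ if it holds in every member.

For any $T\subseteq V$ and any nonempty $F\subseteq T$, define the *interaction*
$$\rho_{F,T}(p)=\prod_{y\in\{0,1\}^F}p^{\downarrow T}(y,0_{T-F})^{(-1)^{|y|}},$$
provided that the entries involved are nonzero. Here $|y|$ is the number of ones in $y$. A factor of $p^{\downarrow T}$ whose variables do not include all of $F$ contributes $1$ to this product. The following is immediate.

**Fact 2.1.** Let $T=X\cup Y\cup Z$. If $p^{\downarrow T}$ is the product of a table on $X\cup Z$ and a table on $Y\cup Z$, then $X\perp\!\!\!\perp Y\mid Z$ holds in $p$. If this independence holds and the marginals of $p$ are nowhere zero, then $\rho_{AB,T}(p)=1$ for all $A\in X$ and $B\in Y$.

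### 2.3. Chain hypergraphs

A family of sets *connects* a nonempty set $\kappa$ if all its members meet $\kappa$, and their intersections with $\kappa$ cover $\kappa$ and form a connected hypergraph.

A *chain hypergraph* $\Gamma$ is an ordered partition of $V$ into *blocks*, together with a family $\mathcal E_\tau$ of *edges* for each block $\tau$. The family $\mathcal E_\tau$ must connect $\tau$, and its members must lie in the union of $\tau$ and the earlier blocks. We identify chain hypergraphs that differ only in the order of their blocks. The *parent set* of $\tau$ is $pa(\tau)=\bigcup\mathcal E_\tau-\tau$.

A union $W$ of blocks is *ancestral* if $pa(\tau)\subseteq W$ for each block $\tau\subseteq W$. For $T\subseteq V$ we use the following notation.

- $An(T)$ is the smallest ancestral set containing $T$.
- $\mathcal H_T$ consists of the edges and the nonempty parent sets of the blocks in $An(T)$.
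- The *$T$-components* are the connected components of the hypergraph induced by $\mathcal H_T$ on $An(T)-T$.
- For a $T$-component $\kappa$, the family $\mathcal H_T|\kappa$ consists of the members of $\mathcal H_T$ that meet $\kappa$. The *boundary* of $\kappa$ is $\bigcup(\mathcal H_T|\kappa)-\kappa$, a subset of $T$.
- $\Delta_T$ is the family of nonempty subsets of $T$ that lie in a member of $\mathcal H_T$ or in the boundary of a $T$-component.

The *shadow* of $\Gamma$ is the following chain graph. For each $e\in\mathcal E_\tau$, join the variables of $e\cap\tau$ by lines, and draw an arrow from each variable of $e-\tau$ to each variable of $e\cap\tau$. The chain components of the shadow are the blocks. In the moral graph of its restriction to $An(T)$, two variables are adjacent exactly when they lie in a common member of $\mathcal H_T$.

Following [2], $Z$ *separates* $X$ from $Y$ if every path from $X$ to $Y$ in this moral graph, for $T=X\cup Y\cup Z$, meets $Z$. A shortest path avoiding $Z$ is either a single edge or has all its inner vertices in one $T$-component. Conversely, any two boundary variables of a $T$-component are joined through it. This gives the next fact.

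**Fact 2.2.** $Z$ separates $X$ from $Y$ if and only if $\Delta_{X\cup Y\cup Z}$ contains no pair $AB$ with $A\in X$ and $B\in Y$.

Over the sum-product or max-product semifield, the *block-recursive model* $\mathcal B(\Gamma)$ consists of the functions
$$c\prod_\tau k_\tau,\qquad k_\tau=\frac{u_\tau}{u_\tau^{\downarrow pa(\tau)}},\qquad u_\tau=\prod_{e\in\mathcal E_\tau}\varphi_e, \tag{1}$$
where $c>0$ and each $\varphi_e$ is a positive table on $e$. We call $k_\tau$ a *kernel* for $\tau$.

## 3. THE CHAIN HYPERGRAPH OF AN EXPRESSION

### 3.1. The construction

If $\theta$ is a single set $X$, then $\Gamma_\theta$ has the single block $X$, with the single edge $X$.

Let $\theta=(\theta_1)\triangleright(\theta_2)$. Write $V_h$ and $\Gamma_h$ for the variable set and the chain hypergraph of $\theta_h$, and put $S=V_1\cap V_2$. The blocks of $\Gamma_\theta$ are, in order:

1. the blocks of $\Gamma_1$, with their edges;
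2. the $S$-components $\kappa$ of $\Gamma_2$, with $\mathcal E_\kappa=\mathcal H_S|\kappa$;
3. the blocks of $\Gamma_2$ outside $An(S)$, with their edges.

Here $An(S)$ and $\mathcal H_S$ are computed in $\Gamma_2$. The result is a chain hypergraph, and the blocks of type 2 have their parents in $S$. We define $G_\theta$ to be its shadow.

Each composition creates at most $|V|$ new edges, namely parent sets. So there are $O(n|V|)$ edges, and the construction takes polynomial time.

**Example 3.1.** For $(A\triangleright B)\triangleright((AC\triangleright CD)\triangleright BD)$ the graph is $A\to C - D\leftarrow B$. No acyclic digraph and no undirected graph has the same separations.

For the expression $(ABE\triangleright CF)\triangleright(CDG\triangleright ADH)$ of [11, Example 5.3], the blocks are $ABE$, $CF$ and $DGH$. The last block has the edges $CDG$, $ADH$ and $D$. Thus $CD$ separates $G$ from $H$. On the other hand, $D$ does not separate $B$ from $F$, because the path $B,A,C,F$ passes through the parent set $AC$.

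### 3.2. Factors and sums

To keep track of the normalizing functions, we treat them as formal objects. Fix sets $X_1,\dots,X_n$ and table symbols $f_1,\dots,f_n$. Factors and sums are defined together.

- A *factor* is a symbol $f_i$, with scope $X_i$, or a symbol $1/\sigma$ for a sum $\sigma$, with the scope of $\sigma$.
- A *sum* is a pair $\sigma=(\kappa,\mathcal F)$, where $\mathcal F$ is a finite set of factors whose scopes connect $\kappa$. Its scope $sc(\sigma)$ is the union of these scopes, minus $\kappa$.

Under an interpretation, $\sigma$ evaluates to
$$\sigma(s)=\sum_{x\in dom(\kappa)}\ \prod_{g\in\mathcal F}g(x,s),\qquad s\in dom(sc(\sigma)).$$
The factor $1/\sigma$ evaluates to the inverse of $\sigma(s)$, and to $1$ if $\sigma(s)=0$. A factor or sum *involves* the index $i$ if $f_i$ occurs in it at any depth. We write $\mathcal F|\kappa'$ for the set of factors in $\mathcal F$ whose scopes meet $\kappa'$.

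A sum $(\kappa,\mathcal F)$ is *regular* if it satisfies two conditions.

(R1) For each $A\in\kappa$ there is $f_i\in\mathcal F$ with $A\in X_i$, such that every other factor of $\mathcal F$ with $A$ in its scope involves only indices greater than $i$.

(R2) If $1/\sigma'\in\mathcal F$, then $\sigma'$ is regular and is not of the form $(\kappa',\mathcal F|\kappa')$ with $\kappa'\subseteq\kappa$.

Condition (R2) says that no partial summation cancels a denominator. If $(\kappa,\mathcal F)$ is regular, then so is every sum of the form $(\kappa',\mathcal F|\kappa')$ with $\kappa'\subseteq\kappa$.

A *labelling* of a chain hypergraph gives each block $\tau$ a set $\mathcal F_\tau$ of factors, its *labels*, whose scopes are the edges of $\tau$. Several labels may have the same scope. Put $\sigma_\tau=(\tau,\mathcal F_\tau)$ and $k_\tau=(1/\sigma_\tau)\prod_{g\in\mathcal F_\tau}g$. For $T\subseteq V$ and a $T$-component $\kappa$, put
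$$\Phi_T=\bigcup_{\tau\subseteq An(T)}\big(\mathcal F_\tau\cup\{1/\sigma_\tau\}\big),\qquad \sigma_{T,\kappa}=(\kappa,\Phi_T|\kappa). \tag{2}$$

We use two labellings.

- The *labelling of $\Gamma_\theta$* follows the construction. The set $X_i$ is labelled $f_i$. Blocks of types 1 and 3 keep their labels. A block $\kappa$ of type 2 receives the labels $\Phi_S|\kappa$, computed in $\Gamma_2$.
- The *free labelling* of an arbitrary $\Gamma$ numbers the edges block by block and gives the $i$th edge the label $f_i$.

**Lemma 3.2.** For both labellings and every $T\subseteq V$, the following hold.

(a) The factors listed in the definition of $\Phi_T$ are pairwise distinct.

(b) If $1/\sigma\in\Phi_T$, then $\sigma$ is regular. If moreover $\sigma=(\kappa,\mathcal F)$ with $\kappa\subseteq An(T)-T$, then $\Phi_T|\kappa$ contains a factor outside $\mathcal F$.

(c) The sum $\sigma_{T,\kappa}$ is regular for every $T$-component $\kappa$.

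The proof is given in the Appendix.

### 3.3. Marginals

**Lemma 3.3.** Let $p$ be the value of a valid interpretation of $\theta$ over any semifield. For every ancestral set $W$ of $\Gamma_\theta$ there is a constant $c_W$ such that
$$p^{\downarrow W}=c_W\prod_{\tau\subseteq W}k_\tau. \tag{3}$$
Consequently, for every $T\subseteq V$,
$$p^{\downarrow T}=c_{An(T)}\prod_{g\in\Phi_T,\ sc(g)\subseteq T}g\ \ \prod_{\kappa}\sigma_{T,\kappa}, \tag{4}$$
where $\kappa$ ranges over the $T$-components.

*Proof.* Equation (4) follows from (3) for $W=An(T)$, by Lemma 3.2(a) and distributivity. We prove (3) by induction on $\theta$. It is clear for a single set, by our convention on $1/0$.

Let $p=p_1\triangleright q$, where $p_1$ and $q$ are the values of $\theta_1$ and $\theta_2$. If $p_1$ is identically zero, take $c_W=0$. Otherwise, let $W$ be ancestral in $\Gamma_\theta$. Then $W\cap V_1$ is ancestral in $\Gamma_1$, and $W_2=An(S)\cup(W\cap V_2)$ is ancestral in $\Gamma_2$.

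Wherever $p_1\neq0$ we have $q^{\downarrow S}\ne0$. At such tuples, all the factors in formula (4) for $q^{\downarrow S}$ are nonzero. Dividing formula (3) for $q^{\downarrow W_2}$ by this formula gives
$$p^{\downarrow V_1\cup W_2}=c\,p_1\prod_{\kappa\text{ of type 2}}k_\kappa\prod_{\tau\subseteq W\text{ of type 3}}k_\tau$$
for a constant $c$. The equality is also true where $p_1=0$.

Now sum over the blocks $\kappa$ of type 2 outside $W$. The variables of such a block occur only in $k_\kappa$, and $k_\kappa$ sums to $1$ wherever $p_1\ne0$. Next sum over $V_1-W$, whose variables now occur only in $p_1$. The inductive hypothesis for $p_1^{\downarrow W\cap V_1}$ gives (3). $\square$

Equations (3) and (4) also hold for the members of $\mathcal B(\Gamma)$, with the free labelling. To see this, sum out the blocks outside $W$ in reverse order. Note also that (3) with $W=V$ gives
$$M_\theta^+\subseteq\mathcal B(\Gamma_\theta). \tag{5}$$

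We call the factors $g$ and the sums $\sigma_{T,\kappa}$ in (4) its *terms*. A member of $\mathcal H_T$ either lies in $T$ or meets a $T$-component, whose boundary then contains its intersection with $T$. Hence, for nonempty $F$,
$$F\in\Delta_T\iff F\text{ lies in the scope of a term of (4).} \tag{6}$$

**Theorem 3.4.** Over every semifield, if $Z$ separates $X$ from $Y$ in $G_\theta$, then $X\perp\!\!\!\perp Y\mid Z$ holds in $M_\theta$.

*Proof.* Let $T=X\cup Y\cup Z$. By Fact 2.2 and (6), no term of (4) has a scope meeting both $X$ and $Y$. Apply Fact 2.1. $\square$

This is Theorem 1.1(i). The proof uses no semigraphoid axiom, which matters because weak union can fail in non-metric semifields [11].

## 4. COMPLETENESS OF THE CRITERION

### 4.1. Multiplicative independence

Let $\mathbb K$ be a field, and regard the table entries $f_i(x)$ as independent indeterminates over $\mathbb K$. An *atom* is an entry $f_i(x)$, or a formal pair $\sigma(s)$ consisting of a regular sum $\sigma$ and a tuple $s$ on its scope.

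**Lemma 4.1.** Every atom evaluates to a nonzero rational function. A product of integer powers of distinct atoms equals $1$ only if all the exponents are zero.

*Proof.* The *level* of an atom is the least index that it involves. Let $\mathbb K_i$ be the field generated over $\mathbb K$ by the entries of the tables $f_j$ with $j>i$. We use downward induction on $i$, and assume the statement for atoms of level greater than $i$. These atoms lie in $\mathbb K_i$.

*Step 1: atoms of level $i$ are linear forms.* Let $\sigma=(\kappa,\mathcal F)$ be regular and of level $i$. Take $g\in\mathcal F$ involving $i$, and take $A\in sc(g)\cap\kappa$. The table supplied by (R1) for $A$ has index at least $i$, so it must be $g$ itself. Thus $f_i\in\mathcal F$, and no other factor of $\mathcal F$ involves $i$.

Put $L=X_i\cap\kappa$, which is nonempty. Let $\kappa_1,\dots,\kappa_r$ be the connected components of $\kappa-L$ with respect to the scopes of $\mathcal F$. The sums $\sigma_j=(\kappa_j,\mathcal F|\kappa_j)$ are regular and have level greater than $i$. Let $\mathcal G$ consist of the factors in $\mathcal F-\{f_i\}$ whose scopes miss $\kappa-L$. Then
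$$\sigma(s)=\sum_{l\in dom(L)}f_i(l,s)\,b(l,s),\qquad b(l,s)=\prod_{g\in\mathcal G}g(l,s)\prod_{j=1}^r\sigma_j(l,s). \tag{7}$$

Each $b(l,s)$ is a monomial in atoms of level greater than $i$. It has two properties.

- No cancellation occurs in it, because (R2) excludes $1/\sigma_j\in\mathcal G$.
- The scope of each of its atoms meets $L$, because the scopes of $\mathcal F$ connect $\kappa$.

In particular, $\sigma(s)$ is a linear form over $\mathbb K_i$ in the entries of $f_i$, with $|dom(L)|\geq2$ nonzero coefficients.

*Step 2: distinct atoms give non-proportional forms.* Suppose that $\sigma(s)$ and $\sigma^*(s^*)$ have level $i$ and are proportional over $\mathbb K_i$. The same entries of $f_i$ occur in both. Since every domain has at least two values, the two sums have the same set $L$, and $s$ and $s^*$ agree on $X_i-L$.

Write $\mathbf 0$ and $\mathbf 1$ for the constant tuples on $L$. Proportionality gives
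$$\frac{b(\mathbf 0,s)}{b(\mathbf 1,s)}=\frac{b^*(\mathbf 0,s^*)}{b^*(\mathbf 1,s^*)}.$$
By the inductive hypothesis this is an equality of formal monomials. Every atom in it has a variable of $L$ in its scope. The atoms of $b(\mathbf 0,s)$ and $b^*(\mathbf 0,s^*)$ give such variables the value $0$, and the others give them the value $1$. Hence $b(\mathbf 0,s)=b^*(\mathbf 0,s^*)$ as formal monomials.

From this monomial we can read off $\mathcal G$, which corresponds to the table entries and the atoms with exponent $-1$. The remaining atoms give the sums $\sigma_j$. We thus recover
$$\kappa=L\cup\bigcup_j\kappa_j,\qquad \mathcal F=\{f_i\}\cup\mathcal G\cup\bigcup_j\mathcal F|\kappa_j.$$
We also recover $s$, since each variable of $sc(\sigma)$ lies in $X_i-L$ or in the scope of one of these atoms. So $\sigma=\sigma^*$ and $s=s^*$.

*Step 3.* The atoms of level $i$, including the entries of $f_i$, are therefore pairwise non-associated primes of the polynomial ring over $\mathbb K_i$ in the entries of $f_i$. Atoms of greater level are units of this ring. By unique factorization, the atoms of level $i$ have exponent zero in any relation among atoms of level at least $i$. The inductive hypothesis disposes of the other exponents. $\square$

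### 4.2. The interactions of all marginals

**Theorem 4.2.** Let $\theta$ be an expression and $\mathbb K$ a field. There is a nonzero polynomial $\Pi$ over $\mathbb K$ in the table entries with the following property. Every interpretation over $\mathbb K$ with $\Pi\ne0$ is valid, the marginals of its value $p$ are nowhere zero, and for all $\emptyset\neq F\subseteq T\subseteq V$,
$$\rho_{F,T}(p)\ne1\iff F\in\Delta_T. \tag{8}$$

*Proof.* First take the indeterminates themselves as the interpretation, over the field of rational functions. We show by induction on subexpressions that it is valid and that all marginals are nowhere zero. Suppose that a subexpression is valid. The total of its value is the total of its first table, which is nonzero. So no marginal is identically zero, and the constants in (4) are nonzero. By Lemmas 3.2 and 4.1, all the terms of (4) are nowhere zero. Hence so are the marginals, and the next composition is defined.

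Now compute $\rho_{F,T}$ from (4). A term whose scope does not contain $F$ contributes $1$. A term whose scope contains $F$ contributes $2^{|F|}$ distinct atoms, with exponents $\pm1$.

Different terms contribute different atoms. Indeed, the factors in $\Phi_T$ are distinct, the sums $\sigma_{T,\kappa}$ are distinct, and $1/\sigma_{T,\kappa}\notin\Phi_T$ by Lemma 3.2(b). So (8) follows from (6) and Lemma 4.1.

Finally, consider the entries of all marginals of all subexpressions, together with the functions $\rho_{F,T}-1$ for $F\in\Delta_T$. These are finitely many nonzero rational functions. Let $\Pi$ be the product of their numerators and denominators. $\square$

The same computation applies to the free labelling of any chain hypergraph. Since a nonzero real polynomial cannot vanish on all positive points, we obtain the following.

**Corollary 4.3.** Work over the sum-product semifield, with any domains. Then $F\in\Delta_T(\Gamma_\theta)$ if and only if $\rho_{F,T}\neq1$ for some member of $M_\theta^+$. For any chain hypergraph $\Gamma$, we have $F\in\Delta_T(\Gamma)$ if and only if $\rho_{F,T}\ne1$ for some member of $\mathcal B(\Gamma)$.

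**Theorem 4.4.** Let $R$ be an infinite semifield that is not idempotent. For any domains, $M_\theta$ has a member whose conditional independences are exactly the separations of $G_\theta$. For probability distributions, almost every interpretation yields such a member.

*Proof.* By Facts 2.1 and 2.2 and Theorem 3.4, every interpretation with $\Pi\ne0$ yields such a member. If $R$ is an infinite field, such an interpretation exists.

Over the reals, the zero set of $\Pi$ has Lebesgue measure zero. Independences are unaffected by rescaling the tables, so the exceptional set also has measure zero among tuples of probability tables.

Suppose that $R$ is not a field. Then it is metric, since $a+b=0$ with $a\ne0$ would give $1$ an additive inverse. In a metric semifield, $a^m=1$ with $m\ge 1$ implies $a=1$, because the nonzero element $1+a+\dots+a^{m-1}$ is then unchanged by multiplication by $a$.

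Since $1+1\ne1$, the powers of $1+1$ are distinct. The natural map $\mathbb N\to R$ thus has infinite image, and so it is injective. Hence $R$ contains the nonnegative rationals. Take $\mathbb K=\mathbb Q$ and a positive interpretation with $\Pi\neq0$. $\square$

This proves Theorem 1.1(ii), and (iii) in the non-idempotent case.

**Example 4.5.** Some assumption on the semifield is needed. The graph of $(A\triangleright B)\triangleright(AC\triangleright BC)$ is $A\to C\leftarrow B$. Over the Boolean algebra and over GF(2), every nonzero denominator equals $1$, so the value is the product of the four tables. Hence $A\perp\!\!\!\perp B\mid C$ holds in these two models, although it is not a separation.

## 5. THE POWER OF COMPOSITIONAL EXPRESSIONS

### 5.1. Block-recursive models are compositional

**Theorem 5.1.** For every chain hypergraph $\Gamma$ there is an expression $\theta$, whose sets are the edges of $\Gamma$, such that $M_\theta^+=\mathcal B(\Gamma)$ over the sum-product semifield, for all domains. Moreover, $\Gamma_\theta$ and $\Gamma$ have the same families $\Delta_T$, and hence the same separations.

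*Proof.* For a block $\tau$ with edges $e_1,\dots,e_r$, put
$$\theta_\tau=e_1\triangleright(e_2\triangleright(\cdots\triangleright e_r)).$$
We claim that $M^+_{\theta_\tau}$ consists of all products of positive tables on $e_1,\dots,e_r$. By induction on $r$, its members are the functions $f_1q/q^{\downarrow S}$, where $S\subseteq e_1$ and $q$ is an arbitrary such product on $e_2,\dots,e_r$. Since $f_1/q^{\downarrow S}$ is an arbitrary positive table on $e_1$, the claim follows.

Let $\tau_1,\dots,\tau_m$ be the blocks in order, and put
$$\theta=(\cdots(\theta_{\tau_1}\triangleright\theta_{\tau_2})\triangleright\cdots)\triangleright\theta_{\tau_m}.$$
Its sets are distinct, since an edge determines its block as the last block that it meets. The variables that $\theta_\tau$ shares with its predecessors are those of $pa(\tau)$. So the values of positive interpretations are exactly the functions (1). The last assertion follows from Corollary 4.3 and Fact 2.2. $\square$

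This is Theorem 1.2(ii). It also gives Theorem 1.1(iv). Given a chain graph $G$, take its chain components as blocks. As edges of $\tau$, take its singletons, its lines, and the pairs joined by an arrow into $\tau$. The shadow of this chain hypergraph is $G$.

### 5.2. The envelope of a compositional model

We now display the choice $\Omega$ of domains in the notation. An *enlargement* $\Omega'$ of $\Omega$ adds finitely many new values to the domains. A tuple is *old* if it uses no new value. The *padding* of a table extends it by zero to all other tuples.

The *envelope* of $M_\theta(\Omega)$ is the set of tables on $V$ whose padding lies in the closure $\overline{M_\theta(\Omega')}$ for some enlargement $\Omega'$.

The next three lemmas hold over both the sum-product and the max-product semifield. We write $\oplus$ for the addition.

**Lemma 5.2.**

(a) $\overline{M_\theta}=\overline{M_\theta^+}$.

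(b) If $p_h\in\overline{M_{\theta_h}}$ for $h=1,2$, and $p_1$ is composable with $p_2$, then $p_1\triangleright p_2\in\overline{M_{(\theta_1)\triangleright(\theta_2)}}$.

(c) Padding maps $\overline{M_\theta(\Omega)}$ into $\overline{M_\theta(\Omega')}$.

*Proof.* Let positive tables $f^{(j)}$ and $g^{(j)}$ tend to $f$ and $g$, where $f$ is composable with $g$. Then $f^{(j)}\triangleright g^{(j)}$ tends to $f\triangleright g$. Where $f\ne0$, the denominator has a nonzero limit. Where $f=0$, we use $0\le f^{(j)}\triangleright g^{(j)}\le f^{(j)}$.

This gives (a) by induction on $\theta$, and then (b). For (c), note that padding all the tables of a valid interpretation keeps it valid and pads its value. $\square$

The next lemma shows that selection can prescribe the normalizing functions freely. Each block disposes of its surplus weight on new values, and conditioning on old values later discards them.

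**Lemma 5.3.** Let $\Gamma$ be a chain hypergraph, let $T\subseteq V$, and put $W=An(T)$. There is an enlargement $\Omega'$ of $\Omega$ with the following property. Let $h$ be any product of positive tables on the members of $\mathcal H_T$, and let $k_\tau$ be any kernels for the blocks outside $W$. Then some $q\in\overline{\mathcal B(\Gamma)(\Omega')}$ satisfies, for every tuple $x$ with $x_T$ old,
$$q(x)=\begin{cases}h(x)\prod_{\tau\not\subseteq W}k_\tau(x)&\text{if $x$ is old,}\\0&\text{otherwise.}\end{cases}$$

*Proof.* Write $h=\prod_{\tau\subseteq W}\psi_\tau u_\tau$, where $\psi_\tau$ is a positive table on $pa(\tau)$ and $u_\tau=\prod_{e\in\mathcal E_\tau}\varphi_e$.

Fix a block $\tau\subseteq W$. Give each of its variables a new value $*$, and a new value $\langle y\rangle$ for every old tuple $y$ on $pa(\tau)$. For a large enough constant $c_\tau$ there are numbers $r(y)\ge0$ such that
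$$u_\tau^{\downarrow pa(\tau)}(y)\oplus1\oplus r(y)=c_\tau/\psi_\tau(y)\qquad\text{for all old }y.$$
Distinguish one edge of $\tau$. For $e\in\mathcal E_\tau$, define $\varphi'_e(x_e)$ as follows.

1. If $x_e$ is old, it is $\varphi_e(x_e)$.
2. If all variables of $e\cap\tau$ have the value $*$, it is $1$.
3. If all variables of $e\cap\tau$ have the value $\langle y\rangle$, and $x$ agrees with $y$ on $e-\tau$, it is $r(y)$ for the distinguished edge and $1$ for the others.
4. Otherwise it is $0$.

Since the edges connect $\tau$, the product $\prod_e\varphi'_e$ vanishes unless all the edges are in the same one of cases 1–3, with the same $y$ in case 3. Its marginal on $pa(\tau)$ is therefore $c_\tau/\psi_\tau(y)$ at an old tuple $y$, and $1$ at every other tuple. The normalized product $k'_\tau$ is thus defined, and equals $\psi_\tau u_\tau/c_\tau$ on old tuples.

Blocks outside $W$ receive no new values. Extend the tables that define their kernels by $1$, and let $k'_\tau$ be the resulting kernels. Put
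$$q=\prod_{\tau\subseteq W}c_\tau\ \prod_\tau k'_\tau .$$
Replacing the zero entries of the $\varphi'_e$ by $\varepsilon\to0$ shows that $q\in\overline{\mathcal B(\Gamma)(\Omega')}$. On old tuples, $q$ has the required value.

Suppose finally that $q(x)\ne0$ and $x_T$ is old. A block in $W$ with one old variable is in case 1, so all its variables and parents are old. The union of these blocks is therefore ancestral and contains $T$. Hence it equals $W$, and $x$ is old. $\square$

**Lemma 5.4.** For every $\theta$ and $\Omega$ there is an enlargement $\Omega''$ such that padding maps $\overline{\mathcal B(\Gamma_\theta)(\Omega)}$ into $\overline{M_\theta(\Omega'')}$.

*Proof.* We use induction on $\theta$, the case of a single set being clear. It suffices to treat $p\in\mathcal B(\Gamma_\theta)(\Omega)$. Write
$$p=p_1\prod_{\kappa\text{ of type 2}}\frac{u_\kappa}{u_\kappa^{\downarrow pa(\kappa)}}\prod_{\tau\text{ of type 3}}k_\tau,\qquad p_1\in\mathcal B(\Gamma_1)(\Omega).$$
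Apply Lemma 5.3 to $\Gamma_2$, with $T=S$, $h=\prod_\kappa u_\kappa$ and these kernels $k_\tau$. We obtain $q\in\overline{\mathcal B(\Gamma_2)(\Omega')}$, where $\Omega'$ does not depend on $p$.

At old tuples on $S$ we have $q^{\downarrow S}=\prod_\kappa u_\kappa^{\downarrow pa(\kappa)}>0$. So the padding of $p_1$ is composable with $q$, and their composition is the padding of $p$.

By the inductive hypothesis and Lemma 5.2(c), there is an enlargement $\Omega''$ of $\Omega'$, independent of $p$, on which the paddings of $p_1$ and $q$ lie in $\overline{M_{\theta_1}}$ and $\overline{M_{\theta_2}}$. Apply Lemma 5.2(b). $\square$

**Theorem 5.5.** Over the sum-product semifield, the envelope of $M_\theta(\Omega)$ is $\overline{\mathcal B(\Gamma_\theta)(\Omega)}$.

*Proof.* One inclusion is Lemma 5.4. For the other, let $p$ lie in the envelope. By Lemma 5.2(a) and (5), its padding is the limit of functions $p^{(j)}\in\mathcal B(\Gamma_\theta)(\Omega')$.

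In the representation (1) of $p^{(j)}$, restrict the tables $\varphi_e$ to old tuples and keep the constant $c$. This defines $q^{(j)}\in\mathcal B(\Gamma_\theta)(\Omega)$, with the same total as $p^{(j)}$. Restriction can only decrease the denominators, so $q^{(j)}\ge p^{(j)}$ on old tuples. Thus $\liminf q^{(j)}\ge p$ pointwise, while the totals tend to that of $p$. Hence $q^{(j)}\to p$. $\square$

This is Theorem 1.2(i).

**Example 5.6.** The extra values are needed. For $\theta=C\triangleright((A\triangleright B)\triangleright ABC)$, the model $\mathcal B(\Gamma_\theta)$ contains all positive tables on $ABC$. For each $p\in M_\theta^+$, however, some convex combination of the conditional distributions $p(A,B\mid c)$ is a product distribution. This property passes to positive limits. So $\overline{M_\theta}$ contains no positive distribution in which $AB$ is independent of $C$ while $A$ and $B$ are dependent.

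### 5.3. Idempotent semifields

**Theorem 5.7.** Let $R$ be an idempotent semifield with more than two elements. On all sufficiently large domains, every conditional independence that holds in $M_\theta$ is a separation of $G_\theta$.

*Proof.* Suppose that $Z$ does not separate $X$ from $Y$, and put $T=X\cup Y\cup Z$. The moral graph has a path $A=A_0,\dots,A_m=B$ with $A\in X$, $B\in Y$ and all inner vertices outside $T$.

Work first over the max-product semifield, with binary domains. Let $\varphi$ be $1$ on equal arguments and $1/2$ on unequal ones, and put $h=\prod_j\varphi(A_{j-1},A_j)$. Lemma 5.3, with arbitrary kernels, gives $q\in\overline{\mathcal B(\Gamma_\theta)(\Omega')}$ such that $q^{\downarrow T}(t)=\varphi(t_A,t_B)$ for old $t$. Hence $\rho_{AB,T}(q)=4$.

By Lemmas 5.4 and 5.2(a), some positive interpretation on larger domains has $\rho_{AB,T}\ne1$. By continuity, its entries may be taken to be rational powers of $2$. Raising to a positive power is an automorphism of the max-product semifield, so they may be taken to be integer powers of $2$. By Fact 2.1, the independence fails over the subsemifield $\{0\}\cup2^{\mathbb Z}$.

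It remains to embed this subsemifield in $R$, which is metric since it is not a field. Take $a\notin\{0,1\}$. If both $1+a$ and $1+a^{-1}$ were $1$, then $a=a(1+a^{-1})=a+1=1$. So one of them is an element $b\notin\{0,1\}$ with $1+b=b$. It has infinite order, as in the proof of Theorem 4.4, and $b^i+b^j=b^{\max(i,j)}$. Thus $2^i\mapsto b^i$ is an embedding.

Padding preserves the failure of an independence, and there are only finitely many triples $X,Y,Z$. $\square$

The proof of Theorem 1.1 is now complete.

## 6. EQUIVALENCE OF MODELS

The equivalence studied in [11] compares the values of two expressions on the same tables. Here, as in [7], we compare what the two expressions can represent. We work over the sum-product semifield, with two expressions on the same variables.

### 6.1. Equal independences

By Theorem 1.1, $M_\theta$ and $M_{\theta'}$ have the same conditional independences if and only if $G_\theta$ and $G_{\theta'}$ have the same separations. Frydenberg [2] showed that this holds exactly when the graphs have the same skeleton and the same minimal complexes, and that each such class contains a unique largest chain graph. That graph is reached from any member of the class by repeating the feasible merging of two chain components [17]. There are fewer than $|V|$ mergings, and the feasibility of each is a condition on adjacencies that can be checked in polynomial time.

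**Corollary 6.1.** Whether two probabilistic compositional models have the same conditional independences is decidable in polynomial time.

### 6.2. Equal envelopes

Let $\mathcal N$ be the family of sets that meet some block $\tau$ of $\Gamma$ and lie in an edge of that same block. These are the analogues of the non-trivial sets of [6, 7].

Suppose that $pa(\tau)\in\mathcal N$, so that $pa(\tau)$ meets an earlier block $\tau'$ and lies in an edge of $\tau'$. *Merge* the two blocks: put $\tau'\cup\tau$ in the place of $\tau'$, with edges $\mathcal E_{\tau'}\cup\mathcal E_\tau$. The result is a chain hypergraph.

Merging does not change $\mathcal B(\Gamma)$. Indeed, with $z=u_\tau^{\downarrow pa(\tau)}$, the kernel of the merged block is
$$\frac{u_{\tau'}z}{(u_{\tau'}z)^{\downarrow pa(\tau')}}\cdot\frac{u_\tau}{z},$$
and $z$ can be absorbed into the table on an edge of $\tau'$.

Merge as long as possible, and then delete every edge properly contained in another edge of the same block. This takes polynomial time and preserves $\mathcal B(\Gamma)$. We call the result a *reduced form* of $\Gamma$. In it, no parent set belongs to $\mathcal N$, and the edges of each block are incomparable. A chain hypergraph with these two properties is *reduced*.

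**Lemma 6.2.** A reduced chain hypergraph is determined by its families $\Delta_T$, $T\subseteq V$.

*Proof.* Let $\emptyset\ne F\subseteq U$. Then $F$ lies in a member of $\mathcal H_U$ if and only if $F\in\Delta_T$ for all $T\supseteq U$. For the "if" part, take $T=An(U)$. So this relation between $F$ and $U$ is determined by the families $\Delta_T$.

Take $U=F$. If $F\subseteq pa(\tau)$, then $An(F)$ consists of blocks earlier than $\tau$. It follows that $F$ lies in a member of $\mathcal H_F$ exactly when $F\in\mathcal N$. Hence $\mathcal N$ is determined.

For a variable $A$, let $\mathcal P(A)$ be the family of nonempty sets $F\notin\mathcal N$ that lie in a member of $\mathcal H_{F\cup\{A\}}$. This family is determined as well. Since $\mathcal H_{F\cup\{A\}}=\mathcal H_F\cup\mathcal H_{\{A\}}$, it consists of the nonempty sets $F\notin\mathcal N$ such that $F\subseteq pa(\tau)$ for some block $\tau\subseteq An(A)$.

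Let $AB\in\mathcal N$ be a pair. If $A$ and $B$ lie in one block, then $\mathcal P(A)=\mathcal P(B)$. Otherwise, say $B\in\tau$ and $A\in pa(\tau)$. Then $\mathcal P(A)\subseteq\mathcal P(B)$, and the inclusion is strict. Indeed, $pa(\tau)\in\mathcal P(B)$ because the hypergraph is reduced, whereas $A$ is not a parent of any block in $An(A)$.

The blocks are therefore the connected components of the graph formed by the pairs $AB\in\mathcal N$ with $\mathcal P(A)=\mathcal P(B)$. For $F\in\mathcal N$, the last block meeting $F$ is the one containing the variables of $F$ with the largest family $\mathcal P$. The edges of $\tau$ are the maximal sets in $\mathcal N$ whose last block is $\tau$. $\square$

By Corollary 4.3, $\mathcal B(\Gamma)$ determines the families $\Delta_T$. So each chain hypergraph has exactly one reduced form.

**Theorem 6.3.** The following are equivalent.

(a) $M_\theta$ and $M_{\theta'}$ have the same envelope for some choice of domains.

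(b) They have the same envelope for every choice of domains.

(c) $\Delta_T(\Gamma_\theta)=\Delta_T(\Gamma_{\theta'})$ for all $T$.

(d) $\Gamma_\theta$ and $\Gamma_{\theta'}$ have the same reduced form.

These conditions are decidable in polynomial time. They are necessary for $M_\theta=M_{\theta'}$ to hold on even one choice of domains.

*Proof.* By Theorem 5.5, Corollary 4.3 and continuity, $F\in\Delta_T$ if and only if $\rho_{F,T}\neq1$ for some positive member of the envelope. So (a) implies (c). Reduction preserves the families $\Delta_T$, so (c) implies (d) by Lemma 6.2. Reduction also preserves $\mathcal B(\Gamma)$, so (d) implies (b) by Theorem 5.5. Clearly (b) implies (a).

Condition (d) can be tested in polynomial time. Equality of the two models gives (c), by Corollary 4.3. $\square$

Corollary 6.1 and Theorem 6.3 give Theorem 1.2(iii).

## 7. CLOSING NOTE

For probability distributions, parentheses add real power to compositional models, but two levels of nesting exhaust it as far as independences and envelopes are concerned. By Theorems 5.1 and 6.3, every expression $\theta$ has the same independences and the same envelope as a sequential composition of right-nested expressions built from the edges of $\Gamma_\theta$.

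Three questions are not settled here.

- *Exact equality of models on fixed domains.* Theorem 6.3 gives a necessary condition. Example 5.6, compared with the single set $ABC$, shows that it is not sufficient.
- *The remaining semifields.* We have not characterized the independences over finite semifields, or over idempotent semifields on small domains.
- *Repeated use of one table*, as in iterative proportional fitting. Theorem 3.4 still applies, but the proof of completeness needs separate tables.

## 8. APPENDIX

We prove Lemma 3.2. Call a labelling *proper* if it satisfies two conditions.

(L1) For each block $\tau$ and each $A\in\tau$, there is $f_i\in\mathcal F_\tau$ with $A\in X_i$, such that every other factor in $\Phi_V$ with $A$ in its scope involves only indices greater than $i$.

(L2) If $1/\sigma$ is a label and $\sigma=(\kappa,\mathcal F)$, then $\sigma$ is regular. Moreover, there are a block $\tau$ and a factor $g\in\mathcal F_\tau-\mathcal F$ whose scope meets $\kappa\cap\tau$.

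We call such a pair $(\tau,g)$ a *witness* for $\sigma$.

**Lemma 8.1.** A proper labelling satisfies (a), (b) and (c) of Lemma 3.2.

*Proof.* (a) A label determines its block as the last block that its scope meets. The sums $\sigma_\tau$ are distinct. No $1/\sigma_\tau$ is a label, since a witness for $\sigma_\tau$ would need a factor in $\mathcal F_\tau-\mathcal F_\tau$.

(b) Sums whose reciprocals are labels are regular by (L2). The sum $\sigma_\tau$ satisfies (R1) by (L1). It satisfies (R2), because a sum $(\kappa',\mathcal F_\tau|\kappa')$ with $\kappa'\subseteq\tau$ has no witness.

Now let $1/\sigma\in\Phi_T$, where $\sigma=(\kappa,\mathcal F)$ and $\kappa\subseteq An(T)-T$. If $1/\sigma$ is a label, take a witness $(\tau,g)$. Since $\tau$ meets $\kappa$, it lies in $An(T)$. So $g$ belongs to $\Phi_T|\kappa$ and not to $\mathcal F$.

Otherwise $\sigma=\sigma_\tau$ for a block $\tau\subseteq An(T)-T$. By minimality of $An(T)$, this block meets $pa(\tau')$ for some block $\tau'\subseteq An(T)$. Some label of $\tau'$ then has a scope meeting $\tau$, and this label is not in $\mathcal F_\tau$.

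(c) Condition (R1) follows from (L1), and (R2) follows from (b). $\square$

**Lemma 8.2.** The free labelling of any chain hypergraph is proper, and so is the labelling of $\Gamma_\theta$.

*Proof.* For the free labelling, (L2) is vacuous. For (L1), take the first edge of $\tau$ that contains $A$. Any other factor with $A$ in its scope is a later table, or is $1/\sigma_{\tau'}$ for a later block $\tau'$.

For $\Gamma_\theta$ we use induction, the case of a single set being clear. Let $\theta=(\theta_1)\triangleright(\theta_2)$. All the indices of $\theta_1$ precede those of $\theta_2$, and the factors belonging to blocks of types 2 and 3 involve only indices of $\theta_2$.

*Condition (L1).* For $A\in V_1$, it follows from (L1) in $\Gamma_1$ and the preceding observation.

Let $A\in V_2-S$. The table supplied by (L1) in $\Gamma_2$ is still a label of the block containing $A$. The factors of $\Gamma_\theta$ that do not come from $\Gamma_2$ belong to blocks of type 1 or are of the form $1/\sigma_{S,\kappa}$. Their scopes lie in $V_1$ and so miss $A$.

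*Condition (L2).* Let $1/\sigma$ be a label, with $\sigma=(\kappa,\mathcal F)$. It belongs to $\Phi_{V_h}$ in $\Gamma_h$ for $h=1$ or $h=2$, so $\sigma$ is regular by Lemma 8.1. A label of a block of type 1 keeps its witness. For the other labels there are three cases.

*Case 1: $\kappa$ meets $S$.* Take $A\in\kappa\cap S$. The block of $A$ in $\Gamma_1$, together with the table supplied by (L1), is a witness. That table is not in $\mathcal F$, since its index belongs to $\theta_1$.

*Case 2: $\kappa$ misses $S$, and $1/\sigma$ is a label in $\Gamma_2$.* Let $(\tau,g)$ be its witness there, and take $A\in sc(g)\cap\kappa\cap\tau$. If $\tau$ is outside $An(S)$, the witness survives. Otherwise $A$ lies in an $S$-component $\kappa'$. Then $g\in\Phi_S|\kappa'$, and $(\kappa',g)$ is a witness.

*Case 3: $\kappa$ misses $S$, and $\sigma=\sigma_\tau$ for a block $\tau\subseteq An(S)$ of $\Gamma_2$.* By Lemma 8.1 applied to $\Gamma_2$, some $g\in\Phi_S-\mathcal F$ has a variable $A\in\tau$ in its scope. If $\kappa'$ is the $S$-component containing $A$, then $(\kappa',g)$ is a witness. $\square$

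Lemmas 8.1 and 8.2 together prove Lemma 3.2.
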